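\documentclass[twoside,11pt]{article}
\usepackage{amssymb,amsmath,mathrsfs}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}

\def\E{\mathbb{E}}
\def\cF{\mathcal{F}}
\def\cD{\mathcal{D}}
\def\sA{\mathscr{A}}
\def\sG{\mathscr{G}}
\def\sI{\mathscr{I}}
\def\sL{\mathscr{L}}
\def\sM{\mathscr{M}}
\def\sP{\mathscr{P}}
\def\e{\varepsilon}
\def\vf{\varphi}
\def\vr{\varrho}
\def\vt{\vartheta}
\def\pa{\partial}
\def\qed{\hfill\rule{.25cm}{.25cm}\medskip}

\begin{document}

\title{\textbf{Optimal Execution in the Dynamic Equilibrium Limit Order Book Model without Classical Solutions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ma, Wang and Zhang constructed an optimal execution strategy in their equilibrium model of the limit order book under the hypothesis that the associated quasi-variational inequality has a classical solution. We show that this hypothesis is never met, because the terminal condition has to be face-lifted. We then solve the problem without it, under assumptions on the data that are weaker than theirs. We admit a block purchase at the deadline, which does not change the value at earlier times. The value function is then the unique viscosity solution of the corrected problem with linear growth in the price. An optimal strategy exists in the given filtration, and it can be chosen with the structure predicted by the smooth theory. In an example, the inaction region has infinitely many components along a trading line, and the optimal strategy jumps infinitely often before the first order arrives.

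We also determine the cost of implementation. If the book is initially nonempty, the least cost of a purchase made with at most $n$ market orders on average, simultaneous orders being allowed, exceeds the value by an amount of exact order $1/n$. We find the sharp constant when the order flow has no negative jumps, and also when its jump law has no atoms and the terminal penalty is differentiable.
\end{abstract}

\noindent{\bf Keywords:} Limit order book, optimal execution, non-convex singular control, face-lifting, comparison principle, discretization cost.

\noindent{\it 2020 Mathematics subject classification:} 93E20, 49L25, 91G80.

\section{Introduction}

A trader who must buy many shares before a deadline faces a limit order book (LOB) of finite depth, in which each purchase makes the next one dearer. Much of the literature on this problem prescribes the shape of the book (see, e.g., \cite{AFS,OW,PSS}). Ma, Wang and Zhang \cite{MWZ}, building on an idea of Ro\c{s}u \cite{Rosu}, derived the shape from an equilibrium among the sellers. In their model one function $U$ describes the market: if the fundamental price is $x$ and the book holds $q$ shares, a market order of size $\alpha$ pays $U(x,q-\alpha)$ per share. The price is a diffusion. The orders of the other participants form a compound Poisson process with jumps of either sign, and shares still missing at the deadline $T$ incur a penalty $g$. Splitting an order into infinitesimal pieces lowers its cost to
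\begin{equation}\label{D}
D(x,q,\alpha):=\int_0^\alpha U(x,q-r)\,dr,
\end{equation}
and this leads to a singular control problem with the same value.

Theorem 6.4 of \cite{MWZ} identifies the value function as a viscosity solution of an integro-differential quasi-variational inequality (QVI). The final result, Theorem 7.4, states that if the QVI has a classical solution, then this solution is the value function and an optimal strategy exists. (All our references to \cite{MWZ} are to the arXiv version of January 2014.) The paper leaves open the existence of a classical solution and the uniqueness of the viscosity solution (Remark 6.5). It also leaves open whether the inaction region is connected, and whether the optimal strategy can jump infinitely often between two arrivals (Remark 7.5). Finally, real orders can in general only approximate that strategy, and the loss is not quantified.

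Ma and Noh \cite{MN} later gave a mean-field foundation for $U$, but we know of no work that settles these questions. For a different book, with stochastic resilience, Chevalier et al.\ \cite{CHLP} prove uniqueness of the viscosity solution and connectedness of the free boundary; see also \cite{FSU} for the shape of the waiting region under stochastic liquidity. Nutz and Voss \cite{NV} obtain a sharp convergence rate for a different regularization of a singular execution problem. The standard existence theorems of singular control either produce weak controls \cite{BR,HS} or rely on convexity \cite{LZ}, and particular non-convex problems have been solved explicitly \cite{DFM}. In the present model the cost need not be convex. Moreover, the volume is truncated at zero, so the total supply available to the trader depends on her own past purchases.

Our first goal is to remove the smoothness hypothesis. We work under assumptions (A1)--(A3) below, which follow from those of \cite{MWZ}. It turns out that the QVI of \cite{MWZ} {\it never} has a classical solution (Proposition \ref{prop-none}). Just before $T$ it pays to buy all the missing shares that the book can supply, so the value function does not converge to $g$. We therefore admit a block purchase at $T$. This leaves the value before $T$ unchanged, and without it an optimal strategy may fail to exist. With this convention the value function is the unique viscosity solution of the corrected QVI with linear growth in the price (Theorem \ref{thm-visc}). An optimal strategy always exists (Theorem \ref{thm-exist}), and it can be chosen to satisfy nonsmooth versions of the two conditions found in \cite{MWZ} (Theorem \ref{thm-structure}). The inaction region meets each trading line in an interval if $U$ is additive and the order flow has no negative jumps. In general, both possibilities raised in \cite[Remark 7.5]{MWZ} do occur (Propositions \ref{prop-convex} and \ref{prop-example}).

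Our second goal is to return to real orders. Let $V$ be the value, and let $V_n$ be the least cost achievable with at most $n$ market orders on average, several orders at one instant being allowed. We prove in Theorem \ref{thm-orders} that $V_n-V$ is of exact order $1/n$ whenever a purchase is possible in the initial state. Suppose in addition that the order flow has no negative jumps, or that its jump law has no atoms and $g$ is differentiable in the number of shares. Then
\[
V_n=V+\frac{\kappa^2}{2n}+o\Big(\frac1n\Big),
\]
where $\kappa$ is the minimum, over all optimal strategies, of the expected integral of $|\pa_qU|^{1/2}$ over the shares bought. Neither smoothness of $V$ nor uniqueness of the optimal strategy is needed.

Several of our tools come from elsewhere. Describing a monotone control by the times at which it passes each level is classical \cite{BK,GT}, and face-lifting is familiar from constrained hedging \cite{BCS}. The lattice method goes back to Topkis \cite{Topkis} and was applied to monotone followers in \cite{DF}. We use it between consecutive arrivals, where the supply does not react to the strategy. The random offset in \S\ref{s-orders} is the device of systematic sampling \cite{MM}. Matching a Cauchy--Schwarz lower bound by an adaptive scheme is a pattern known from the discretization of stochastic integrals \cite{Fuk}.

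The paper proceeds as follows. We describe the model in \S\ref{s-prelim} and the execution problem in \S\ref{s-problem}. Dynamic programming and the QVI are treated in \S\ref{s-DPP} and \S\ref{s-HJB}. Optimal strategies are constructed in \S\ref{s-exist} and described in \S\ref{s-descr}, and \S\ref{s-orders} concerns finitely many market orders.

\section{Preliminaries}\label{s-prelim}

The probability space carries a Brownian motion $W$ and an independent compound Poisson process $Y$ with intensity $\lambda$. The jump law $\nu$ of $Y$ has a finite first moment. The filtration $(\cF_s)$ is the usual augmentation of the one generated by $W$ and $Y$ up to the deadline $T$, with $\cF_s=\cF_T$ for $s>T$. The investor wants to own $K>0$ shares. A {\it state} is a point
\[
p=(t,x,k,q)\in\cD:=[0,T]\times(0,\infty)\times[0,K]\times[0,\infty),
\]
which records the time, the price, the holding and the volume of the book. We write
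\[
\bar a(p):=q\wedge(K-k),\qquad p\oplus a:=(t,x,k+a,q-a),\quad 0\le a\le\bar a(p).
\]
The letter $C$ denotes a constant that depends only on the data.

\medskip
\noindent{\bf 1. Fundamental Price.} The price solves $dX_s=b(s,X_s)ds+\sigma(s,X_s)dW_s$ with $X_t=x$.
\begin{description}
\item[(A1)] The functions $b$ and $\sigma$ are continuous and $L$-Lipschitz in $x$, and $\sigma(t,0)=0\le b(t,0)$.
\end{description}
Then $X$ stays positive, and $X^*:=\sup_{t\le s\le T}X_s$ has moments of all orders.

\medskip
\noindent{\bf 2. The Book and the Penalty.} The functions $U(x,q)\ge0$ and $g(x,y)$, $0\le y\le K$, satisfy the following conditions.
\begin{description}
\item[(A2)] $U$ is $L$-Lipschitz in $x$, and convex and $C^1$ in $q$. Moreover, $\pa_qU<0$ and $U+|\pa_qU|\le L(1+x)$.
\item[(A3)] $g$ is $L$-Lipschitz in $x$ and convex in $y$, $g(x,0)=0$, and for $y'\le y$,
\[
U(x,0)(y-y')\le g(x,y)-g(x,y')\le L(1+x)(y-y').
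\]
\end{description}
Assumptions (A1)--(A3) are in force throughout the paper.

\begin{rem}{\rm
Hypotheses (H1)--(H3) of \cite{MWZ} imply (A1)--(A3), after enlarging $L$. Indeed, they require $U(x,0)y\le g(x,y)\le Ly$, which forces $U$ to be bounded. They thus exclude $U=x+e^{-q}$ and $U=xe^{-q}$, both of which are allowed here.\qed}
\end{rem}

\noindent{\bf 3. Strategies.} Fix an initial state $p$. The jump times $\tau_1<\dots<\tau_N$ of $Y$ in $(t,T]$ are called {\it arrivals}, and $\Lambda_i$ is the jump at $\tau_i$. Put $\tau_0=t$, and $\tau_i=\infty$ for $i>N$. The intervals $[\tau_i,\tau_{i+1})$ are called {\it periods}. For nonnegative predictable $H$ we have the compensation formula
\begin{equation}\label{comp}
\E\sum_{i=1}^NH_{\tau_i}(\Lambda_i)=\lambda\,\E\int_t^T\!\!\int H_s(y)\,\nu(dy)\,ds.
\end{equation}
In particular, a predictable set with countable sections almost surely contains no arrival.

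A strategy is an adapted, nondecreasing, left-continuous process $\pi$ on $[t,\infty]$ that starts at $k$ and is constant on $(T,\infty]$. We write $\Delta\pi_s=\pi_{s+}-\pi_s$ and call $\Delta\pi_T$ the {\it closing block}. The {\it supply} $Z=Z^\pi$ is constant on each period, with
\begin{equation}\label{Z}
Z_t=k+q,\qquad Z_{\tau_i}=(Z_{\tau_i-}+\Lambda_i)\vee\pi_{\tau_i}.
\end{equation}
The volume of the book is $Q=Z-\pi$, so that $Q_{\tau_i}=(Q_{\tau_i-}+\Lambda_i)^+$. The strategy is {\it admissible}, written $\pi\in\sA(p)$, if $\pi_{s+}\le K\wedge Z_s$ for all $s\in[t,T]$. The admissible strategies of \cite{MWZ} are those with $\Delta\pi_T=0$.

\section{Optimal Execution Problem}\label{s-problem}

We account for the cost share by share. For $a\ge k$ define the stopping time
\[
\theta(a):=\inf\{s\ge t:\pi_{s+}>a\}.
\]
Note that $\theta(a)<s$ if and only if $a<\pi_s$. Share $a\in[k,\pi_\infty)$ is bought at time $\theta(a)$, and its depth, price and state are
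\[
\vr(a):=Z_{\theta(a)}-a>0,\qquad c(a):=U(X_{\theta(a)},\vr(a)),\qquad P(a):=(\theta(a),X_{\theta(a)},a,\vr(a)).
\]
The cost and the value function are
\begin{equation}\label{cost}
\Gamma(\pi):=\int_k^{\pi_\infty}c(a)\,da+g(X_T,K-\pi_\infty),\qquad J(\pi):=\E\,\Gamma(\pi),\qquad V(p):=\inf_{\pi\in\sA(p)}J(\pi).
\end{equation}
By a change of variables the integral equals $\int_t^TU(X_s,Q_s)d\pi^c_s+\sum_{t\le s\le T}D(X_s,Q_s,\Delta\pi_s)$, where $\pi^c$ is the continuous part of $\pi$. So $J$ is the functional $J^1$ of \cite{MWZ} when $\Delta\pi_T=0$, and the value function of that paper is
\[
V^\circ(p):=\inf\{J(\pi):\pi\in\sA(p),\ \Delta\pi_T=0\}.
\]

By (A2) and (A3), the map $a\mapsto D(x,q,a)+g(x,K-k-a)$ is strictly decreasing. Hence the closing block should be as large as possible:
\begin{equation}\label{sweep}
\pi_\infty=K\wedge Z_T\quad\text{for every optimal }\pi.
\end{equation}
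In particular $V(T,\cdot)$ is the face-lifted penalty
\begin{equation}\label{G}
G(x,k,q):=D(x,q,\bar a)+g(x,K-k-\bar a),\qquad \bar a=q\wedge(K-k),
\end{equation}
and $G(x,k,q)<g(x,K-k)$ whenever $\bar a>0$.

We shall need two ways of modifying a strategy. The first transfers it to a nearby state.

\begin{lem}\label{lem-shift}
Let $\pi$ and $\xi$ be admissible strategies, with the same $(t,x)$ but possibly different $(k,q)$. Let $\tau\le\infty$ be a stopping time, and let $d$ be $\cF_\tau$-measurable with $d\ge\max\{0,\pi_\tau-\xi_\tau,Z^\pi_\tau-Z^\xi_\tau\}$. Define $\pi'=\xi$ on $[t,\tau]$ and $\pi'=\xi_\tau\vee(\pi-d)$ afterwards. Then $\pi'$ is admissible. Its cost from $\tau$ on, penalty included, exceeds that of $\pi$ by at most $L(1+X_T)d$. This remains true if $U$ is replaced by any nonnegative Borel function that is nonincreasing in $q$.
\end{lem}

{\it Proof.} Induction over the arrivals in \eqref{Z} gives $Z^{\pi'}\ge\xi_\tau\vee(Z^\pi-d)$ from $\tau$ on. So $\pi'$ is admissible. Its share $a\ge\xi_\tau$ is bought at the same time as share $a+d\ge\pi_\tau$ of $\pi$, at a depth that is at least as large. Finally $\pi'_\infty\ge\pi_\infty-d$, and (A3) bounds the extra penalty.\qed

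The second modification moves the purchases to a time grid.

\begin{lem}\label{lem-grid}
Let $t=t_0<\dots<t_n=T$ have mesh $h$, and let $\pi\in\sA(p)$. There is $\pi^h\in\sA(p)$ that buys only at $t_1,\dots,t_n$ and satisfies
\[
\E[\Gamma(\pi^h)\,|\,\cF_t]\le\E[\Gamma(\pi)\,|\,\cF_t]+C(1+x)\sqrt h.
\]
The same holds if $(x,k,q)$ is $\cF_t$-measurable.
\end{lem}

{\it Proof.} Consider a share with $\theta(a)\in[t_{j-1},t_j)$. Drop it if $(\theta(a),t_j]$ contains an arrival, and otherwise buy it at $t_j$. Keep the closing block. This defines an adapted strategy $\pi^h$. Let $d_h\le K$ be the amount dropped.

A retained share stays in its period, and within each period the retained shares precede the dropped ones. The map $q\mapsto(q+\Lambda_i)^+$ is nondecreasing and $1$-Lipschitz. By induction, $Q^{\pi^h}_{\tau_i}-Q^\pi_{\tau_i}$ therefore lies between $0$ and the amount dropped before $\tau_i$. Consequently,
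\begin{equation}\label{retained}
\begin{array}{c}
\text{a retained share $a$ is bought by $\pi^h$ at a time in $[\theta(a),\theta(a)+h]$,}\\
\text{with a label in $[a-d_h,a]$ and a depth in $[\vr(a),\vr(a)+d_h]$.}
\end{array}
\end{equation}
Thus $\pi^h$ is admissible, and
\[
\Gamma(\pi^h)\le\Gamma(\pi)+L\int_k^K\sup_{0\le r\le h}|X_{(\theta(a)+r)\wedge T}-X_{\theta(a)\wedge T}|\,da+L(1+X_T)d_h.
\]
Each $\theta(a)$ is a stopping time, so the integral has conditional mean at most $C(1+x)\sqrt h$. Let $\lfloor s\rfloor$ be the last grid point strictly before $s$. Then $d_h\le\sum_{i=1}^N(\pi_{\tau_i}-\pi_{\lfloor\tau_i\rfloor})$, and \eqref{comp} gives $\E[d_h|\cF_t]\le\lambda Kh$. The Cauchy--Schwarz inequality and $d_h^2\le Kd_h$ finish the proof.\qed

\section{Dynamic Programming Principle}\label{s-DPP}

The time regularity asserted in \cite[Corollary 5.3]{MWZ} fails at $T$, as we shall see, so we give independent proofs. Define the loss caused by an immediate block of size $a$:
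\begin{equation}\label{Psi}
\Psi(p,a):=D(x,q,a)+V(p\oplus a)-V(p).
\end{equation}
It is additive: $\Psi(p,a+a')=\Psi(p,a)+\Psi(p\oplus a,a')$.

\begin{prop}\label{prop-Lip}
We have $0\le V\le C(1+x)$, $V(t,x,K,q)=0$ and $\Psi\ge0$. Moreover,
\[
|V(t,x,k,q)-V(t,x',k',q')|\le C|x-x'|+C(1+x)(|k-k'|+|q-q'|).
\]
\end{prop}

{\it Proof.} The strategy $\pi\equiv k$ gives the first two claims. Placing a block of size $a$ in front of a strategy from $\sA(p\oplus a)$ gives the third. Admissibility does not involve $x$, so the estimate in $x$ follows from the usual stability estimate for $X$. The estimate in $(k,q)$ is Lemma \ref{lem-shift} with $\tau=t$ and $d=|k-k'|+|q-q'|$.\qed

For $\pi\in\sA(p)$ and $s\in[t,T]$ put
\[
S_s:=(s,X_s,\pi_s,Q_s),\qquad M_s:=\int_k^{\pi_s}c(a)\,da+V(S_s),\qquad M_{s+}:=M_s+\Psi(S_s,\Delta\pi_s).
\]
By \eqref{G}, $\Psi$ vanishes at time $T$, so $M_{T+}=M_T$.

\begin{prop}\label{prop-DPP}
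Let $\pi\in\sA(p)$, $s\in[t,T]$ and $\e>0$. Then $M_s\le\E[\Gamma(\pi)|\cF_s]$. Moreover, some $\pi'\in\sA(p)$ agrees with $\pi$ on $[t,s]$ and satisfies $\E[\Gamma(\pi')|\cF_s]\le M_s+\e(1+X_s)$.
\end{prop}

{\it Proof.} The case $s=T$ follows from \eqref{G}. Otherwise take $s=t_0<\dots<t_n=T$ with mesh $h$. Set $w_n=G$ and
\[
w_j(x,k,q):=\min_{0\le a\le q\wedge(K-k)}\Big\{D(x,q,a)+\E\,w_{j+1}\big(X^{t_j,x}_{t_{j+1}},k+a,Q^{t_j,q-a}_{t_{j+1}}\big)\Big\},
\]
where $Q^{t_j,q}$ is the volume started from $q$ at $t_j$ when nothing is bought. By backward induction the $w_j$ are continuous with linear growth in $x$, and the largest minimizers are Borel functions.

Start now from any $\cF_s$-measurable state at time $s$. By the Markov property, a strategy that buys only on the grid has conditional cost at least $w_0$, and the minimizers give one with conditional cost exactly $w_0$. By Lemma \ref{lem-grid}, an arbitrary strategy has conditional cost at least $w_0-C(1+X_s)\sqrt h$. For deterministic states these facts give $V(s,\cdot)\le w_0\le V(s,\cdot)+C(1+x)\sqrt h$. For the state $S_s$ they then give both assertions, since $h$ is arbitrary.\qed

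\begin{cor}\label{cor-time}
For $t<t'\le T$ we have $|V(t,x,k,q)-V(t',x,k,q)|\le C(1+x)\sqrt{t'-t}$. Moreover, $V^\circ=V$ for $t<T$.
\end{cor}

{\it Proof.} Let $w=\E\,V(t',X_{t'},k,Q^{t,q}_{t'})$. By Proposition \ref{prop-Lip}, $w$ is within $C(1+x)\sqrt{t'-t}$ of $V(t',x,k,q)$. Proposition \ref{prop-DPP} with $\pi\equiv k$ gives $V(p)\le w$. Conversely, apply Lemma \ref{lem-grid} to any $\pi$, with $t_1=t'$ and $h=t'-t$. Since $\pi^h_{t'}=k$, we get $w\le J(\pi^h)\le J(\pi)+C(1+x)\sqrt h$. This proves the estimate.

Next let $0<h<T-t$. Follow $\pi$ until $T-h$, buy the block $\bar a(S_{T-h})$, and stop. As $G\le V(T-h,\cdot)+C(1+x)\sqrt h$, the expected cost is at most
\[
\E M_{T-h}+C(1+x)\sqrt h\le J(\pi)+C(1+x)\sqrt h.
\]
Hence $V^\circ(p)\le V(p)$, and the reverse inequality is trivial.\qed

Since $V^\circ(T,x,k,q)=g(x,K-k)$, the function $V^\circ$ is discontinuous at $T$ wherever $\bar a>0$. The function $V$ is its continuous extension from $t<T$. We can now pass to stopping times.

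\begin{thm}\label{thm-DPP}
Assume (A1)--(A3). For $\pi\in\sA(p)$ and every stopping time $\tau$ with values in $[t,T]$,
\begin{equation}\label{DPP}
V(p)\le\E M_\tau\le\E M_{\tau+}\le J(\pi).
\end{equation}
For each $\e>0$ there is $\pi'\in\sA(p)$ with $\pi'=\pi$ on $[t,\tau]$, $\pi'_{\tau+}\ge\pi_{\tau+}$ and $J(\pi')\le\E M_{\tau+}+\e$. Finally, $\E M_{s+}\le\E M_{s'}$ for $t\le s<s'\le T$.
\end{thm}

{\it Proof.} Let $\tau^n$ be the first multiple of $2^{-n}$ strictly after $\tau$, capped at $T$. Apply Proposition \ref{prop-DPP} on each of the finitely many events $\{\tau^n=s\}$. We obtain $\E M_{\tau^n}\le J(\pi)$. We also obtain a strategy that agrees with $\pi$ up to $\tau^n$ and costs at most $\E M_{\tau^n}+\e/2$, and we may take its closing block to be maximal. Since $V$ is continuous, $M_{\tau^n}\to M_{\tau+}$, with domination by $C(1+X^*)$. This gives the last inequality in \eqref{DPP} and the strategy $\pi'$.

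The middle inequality holds because $\Psi\ge0$. The first follows by constructing $\pi'$ for the stopped strategy $\pi_{\cdot\wedge\tau}$. For the final claim, continue $\pi$ after $s'$ as in Proposition \ref{prop-DPP}, and apply \eqref{DPP} at time $s$ to the result.\qed

\section{The HJB equation}\label{s-HJB}

The operators of \cite{MWZ} are $\sL=\sG+\sI$ and $\sM$, where
\begin{align*}
\sG\vf&:=\pa_t\vf+b\,\pa_x\vf+\tfrac12\sigma^2\pa_{xx}\vf,\qquad\qquad \sM\vf:=U+\pa_k\vf-\pa_q\vf,\\
\sI\vf(p)&:=\lambda\int\big[\vf(t,x,k,(q+y)^+)-\vf(p)\big]\nu(dy).
\end{align*}
The QVI is posed for $t<T$ and $k<K$:
\begin{equation}\label{QVI}
\min(\sL v,\sM v)=0\quad\text{if }q>0,\qquad\qquad\sL v=0\quad\text{if }q=0.
\end{equation}
In \cite{MWZ} the terminal condition is $v(T,x,k,q)=g(x,K-k)$. The next result shows that the hypothesis of \cite[Theorem 7.4]{MWZ} cannot hold.

\begin{prop}\label{prop-none}
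No continuous function $v$ on $\cD$ that is $C^1$ in $(k,q)$ for $t<T$ satisfies both $v(T,x,k,q)=g(x,K-k)$ and $\sM v\ge0$ on $\{t<T,\ \bar a>0\}$.
\end{prop}

{\it Proof.} Integrating $\sM v\ge0$ along $a\mapsto p\oplus a$ gives $v(p)\le D(x,q,\bar a)+v(p\oplus\bar a)$. Letting $t\uparrow T$ yields $g(x,K-k)\le G(x,k,q)$, which is false when $\bar a>0$.\qed

We therefore impose
\begin{equation}\label{BC}
v(T,x,k,q)=G(x,k,q),\qquad v(t,x,K,q)=0.
\end{equation}
Smoothness up to the boundary can still fail, since $G$ has a kink on $\{q=K-k\}$ if $\pa_yg(x,0+)>U(x,0)$. We use the test functions of \cite{MWZ}: functions on $\cD$ whose derivatives $\pa_t,\pa_x,\pa_k,\pa_q,\pa_{xx}$ are continuous and bounded.

\begin{defn}
An upper semicontinuous $u$ is a viscosity subsolution of \eqref{QVI}--\eqref{BC} if \eqref{BC} holds with ``$\le$'', and \eqref{QVI} holds with ``$\ge$'' for every test function $\vf\ge u$ at every point with $t<T$, $k<K$ and $\vf=u$. Lower semicontinuous supersolutions are defined by reversing the inequalities in \eqref{BC}, in \eqref{QVI} and in $\vf\ge u$. A viscosity solution is both a subsolution and a supersolution.
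\end{defn}

For $\pi\in\sA(p)$ and a stopping time $\tau\le T$, It\^o's formula and \eqref{comp} give (cf.\ \cite[Lemma 6.2]{MWZ})
\begin{equation}\label{Ito}
\E\Big[\int_k^{\pi_{\tau+}}\!\!c(a)da+\vf(S_\tau\oplus\Delta\pi_\tau)\Big]-\vf(p)
=\E\Big[\int_t^\tau\!\sL\vf(S_s)ds+\int_k^{\pi_{\tau+}}\!\!\sM\vf(P(a))da\Big].
\end{equation}
This holds for test functions, and also when the derivatives of $\vf$ are only bounded by $C(1+x)$.

\begin{prop}\label{prop-visc}
The function $V$ is a viscosity solution of \eqref{QVI}--\eqref{BC}.
\end{prop}

{\it Proof.} We follow the outline of \cite[Theorem 6.4]{MWZ}. We already know that $V$ is continuous and satisfies \eqref{BC}.

Let $\vf\ge V$ touch $V$ at $p$. Apply \eqref{DPP} and \eqref{Ito} with $\pi\equiv k$ and $\tau=t+h$, and let $h\downarrow0$. This gives $\sL\vf(p)\ge0$. If $q>0$, then $0\le\Psi(p,a)\le D(x,q,a)+\vf(p\oplus a)-\vf(p)$, whence $\sM\vf(p)\ge0$.

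Now let $\vf\le V$ touch $V$ at $p$. Suppose that $\sL\vf(p)>0$, and that $\sM\vf(p)>0$ if $q>0$. Choose $c_0>0$ and $r\in(0,T-t)$ so that these quantities exceed $c_0$ at all states whose coordinates are within $r$ of those of $p$. Put
\[
\zeta:=\inf\{s\ge t:|X_s-x|\ge r\}\wedge(t+r)\wedge\tau_1.
\]
Given $\pi\in\sA(p)$, let $\tau=\zeta\wedge\theta(k+r)$ and $\xi=\pi_{\cdot\wedge\zeta}\wedge(k+r)$. Then $\xi=\pi$ on $[t,\tau]$ and $\Delta\xi_\tau\le\Delta\pi_\tau$. If $q=0$, then $\xi\equiv k$. By \eqref{DPP} for $\pi$ and \eqref{Ito} for $\xi$,
\[
J(\pi)\ge\E M^\pi_{\tau+}\ge\E M^\xi_{\tau+}\ge V(p)+c_0\,\E[\tau-t+\xi_{\tau+}-k]\ge V(p)+c_0\,\E[\zeta-t].
\]
The last step uses that $\xi_{\tau+}=k+r$ if $\tau<\zeta$. Since $\E[\zeta-t]$ is positive and does not depend on $\pi$, this contradicts the definition of $V$.\qed

\begin{thm}\label{thm-visc}
Assume (A1)--(A3). Let $u$ be a subsolution and $v$ a supersolution of \eqref{QVI}--\eqref{BC}, with $(|u|+|v|)/(1+x)$ bounded. Then $u\le v$. In particular, $V$ is the only viscosity solution with this growth.
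\end{thm}

{\it Proof. Step 1.} We first localize the definition, in the manner usual for nonlocal equations \cite{AT}. Let $\vf$ be $C^2$, and let $u-\vf$ have a local maximum $0$ at a point $p$ with $t<T$ and $k<K$. Mollify the Lipschitz functions $\sup_{p'\in\cD}[u(p')-n|\cdot-p'|]$ at scale $n^{-2}$ and add $1/n$. For large $n$ this gives test functions $u_n\ge u$ that converge to $u$ pointwise, with a common linear bound in $x$.

Take cutoff functions $\chi_n$, equal to $1$ near $p$, whose supports shrink to $p$. Test $u$ with $\chi_n\vf+(1-\chi_n)u_n$ and let $n\to\infty$. We obtain $\sG\vf(p)+\sI u(p)\ge0$, and also $\sM\vf(p)\ge0$ if $q>0$. In the same way, $\sG\vf+\sI v\le0$ at any local minimum of $v-\vf$ with $t<T$, $k<K$ and $\sM\vf>0$.

By Fatou's lemma, $\sI u$ is upper semicontinuous along sequences $p_n\to p$ with $u(p_n)\to u(p)$. Likewise $\sI v$ is lower semicontinuous when $v(p_n)\to v(p)$. So the inequalities above extend to the closed semijets of \cite{CIL}.

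{\it Step 2.} Let $\psi=e^{\beta(T-t)}(x^2+x^{-1}+q+K-k)$. By (A1), $b\ge-Lx$ and $|\sigma|\le Lx$. Hence, for large $\beta$,
\[
\sL\psi\le-1,\qquad(\pa_k-\pa_q)\psi\le-2.
\]
Suppose that $u>v$ somewhere. For small $\e>0$, the function $u-\e\psi-v$ attains a positive maximum over $\cD$ at some $\bar p$, and $\bar t<T$, $\bar k<K$ by \eqref{BC}. Maximality gives
\begin{equation}\label{Imax}
\sI u(\bar p)-\sI v(\bar p)\le\e\,\sI\psi(\bar p).
\end{equation}
Put $\chi(p)=\e\psi(p)+|p-\bar p|^4$, and let $B$ be a compact neighborhood of $\bar p$ in $\cD$. Let $(p_n,p_n')$ maximize $u(p)-\chi(p)-v(p')-\Phi_n(p,p')$ over $B\times B$, where
\[
\Phi_n:=\frac n2\Big(|x-x'|^2+|q-q'|^2+|k+q-k'-q'|^2\Big)+\frac{\beta_n}2|t-t'|^2.
\]
Then $|t_n-t_n'|=O(\beta_n^{-1/2})$. We choose $\beta_n\ge n$ so large that replacing $t_n$ by $t'_n$ changes $b$ and $\sigma$ by $o(1/n)$ on $B$. As in \cite[Lemma 3.1]{CIL}, we have $p_n,p'_n\to\bar p$, $u(p_n)\to u(\bar p)$, $v(p'_n)\to v(\bar p)$ and $\Phi_n(p_n,p_n')\to0$.

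The Crandall--Ishii lemma \cite[Theorem 3.2]{CIL} holds on locally compact sets. It provides an element of the closed superjet of $u-\chi$ at $p_n$ and an element of the closed subjet of $v$ at $p'_n$. Both have first-order part $\nabla_p\Phi_n(p_n,p_n')$. The $xx$-entries $A_n$ and $A_n'$ of their matrices satisfy $A_nz^2-A_n'z'^2\le2n(z-z')^2$ for all real $z,z'$.

{\it Step 3.} The value of $\sM$ on the jet of $v$ is $\mu_n=U(x_n',q_n')-n(q_n-q_n')$. If $q_n=0$, then $\mu_n>0$ because $U>0$. If $q_n>0$, the subsolution property gives
\[
U(x_n,q_n)-n(q_n-q_n')+(\pa_k-\pa_q)\chi(p_n)\ge0,
\]
so that $\mu_n\ge2\e-o(1)$. Thus $\mu_n>0$ for large $n$, and both second-order inequalities of Step 1 apply. Subtracting them,
\begin{align*}
0\le{}&\sG\chi(p_n)+\sI u(p_n)-\sI v(p_n')\\
&+n(x_n-x'_n)\big(b(t_n,x_n)-b(t'_n,x'_n)\big)+n|\sigma(t_n,x_n)-\sigma(t'_n,x'_n)|^2.
\end{align*}
The second line tends to $0$. By \eqref{Imax} we get $0\le\e\sL\psi(\bar p)\le-\e$ in the limit, a contradiction. The last assertion follows from Propositions \ref{prop-Lip} and \ref{prop-visc}.\qed

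\section{Existence of Optimal Strategy}\label{s-exist}

We fix $p$ and write $V=V(p)$. With \S\ref{s-orders} in mind, we look for an optimal strategy that also minimizes a second criterion. Let
\begin{equation}\label{R}
m:=\sqrt{-\pa_qU},\qquad R(\pi):=\E\int_k^{\pi_\infty}m(X_{\theta(a)},\vr(a))\,da.
\end{equation}
The function $m$ is nonincreasing in $q$, and $R$ is bounded on $\sA(p)$. Also, $m$ is jointly continuous on $\{q>0\}$. Indeed, if differentiable convex functions converge to a differentiable limit on an open interval, then their derivatives converge locally uniformly. For $\gamma\ge0$, the functional $J+\gamma R$ is the expected cost for the price function $U+\gamma m$.

We work on one period at a time. Given $i\ge0$ and $\pi^i\in\sA(p)$, let $\sP$ be the set of admissible strategies that agree with $\pi^i$ on $[t,\tau_i]$ and are constant on $[\tau_{i+1},\infty]$. They all face the same constraint $\xi\le K\wedge Z_{\tau_i}$, so $\sP$ is a lattice under the pointwise operations. By the limit of a monotone sequence in $\sP$ we mean the left-continuous version of its pointwise limit. We set $\limsup_n\xi^n:=\lim_j\sup_{n\ge j}\xi^n$. For $\xi\in\sP$ define
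\[
H_\gamma(\xi):=\inf\big\{J(\pi)+\gamma R(\pi):\ \pi\in\sA(p),\ \pi=\xi\text{ on }[t,\tau_{i+1}]\big\}.
\]

\begin{lem}\label{lem-lattice}
Let $\gamma\ge0$.

(i) For $\xi,\xi'\in\sP$ we have $H_\gamma(\xi\vee\xi')+H_\gamma(\xi\wedge\xi')\le H_\gamma(\xi)+H_\gamma(\xi')$. In particular,
\begin{equation}\label{join}
H_\gamma(\xi\vee\xi')\le H_\gamma(\xi)+\big[H_\gamma(\xi')-\inf\nolimits_{\sP}H_\gamma\big].
\end{equation}

(ii) If $(\xi^n)$ is a monotone sequence in $\sP$ with limit $\xi$, then $\xi\in\sP$ and $H_\gamma(\xi^n)\to H_\gamma(\xi)$.
\end{lem}

{\it Proof.} (i) Let $\pi$ and $\pi'$ be continuations of $\xi$ and $\xi'$. Define $(\pi^+,\pi^-)=(\xi\vee\xi',\xi\wedge\xi')$ up to $\tau_{i+1}$. Afterwards let this pair be $(\pi,\pi')$ on the $\cF_{\tau_{i+1}}$-event $\{\xi_{\tau_{i+1}}\ge\xi'_{\tau_{i+1}}\}$, and $(\pi',\pi)$ on its complement. By \eqref{Z}, the supply at $\tau_{i+1}$ depends on a member of $\sP$ only through its value at $\tau_{i+1}$. So $\pi^\pm$ are admissible, and their costs from $\tau_{i+1}$ on are those of $\pi$ and $\pi'$ in some order.

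During period $i$, share $a$ has depth $Z_{\tau_i}-a$ whenever it is bought. Suppose that $\xi$ and $\xi'$ buy it at times $\theta$ and $\theta'$, where $\infty$ means that it is not bought. Then $\xi\vee\xi'$ and $\xi\wedge\xi'$ buy it at $\theta\wedge\theta'$ and $\theta\vee\theta'$. Hence the two pairs have the same total cost on every path, and (i) follows.

(ii) The pointwise limit is predictable, and it differs from $\xi$ on a predictable set with countable sections. By \eqref{comp} this set contains no arrival. It does not contain $\infty$ either. Therefore $d_n:=|\xi^n_{\tau_{i+1}}-\xi_{\tau_{i+1}}|\to0$ almost surely, and $\xi\in\sP$.

The purchase times under $\xi^n$ converge to those under $\xi$ for all but countably many shares. So the expected costs incurred in period $i$ converge, by dominated convergence. Finally, apply Lemma \ref{lem-shift} with $\tau=\tau_{i+1}$ and $d=d_n$. It turns a continuation of $\xi^n$ into one of $\xi$, and conversely, at an extra expected cost of at most $L\,\E[(1+X_T)d_n]\to0$.\qed

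\begin{thm}\label{thm-exist}
Assume (A1)--(A3). For every $p\in\cD$ there is $\pi^*\in\sA(p)$ with $J(\pi^*)=V(p)$. The minimum
\begin{equation}\label{kappa}
\kappa=\kappa(p):=\min\{R(\pi):\pi\in\sA(p),\ J(\pi)=V(p)\}
\end{equation}
is attained, and $\liminf_nR(\pi^{(n)})\ge\kappa$ for every sequence in $\sA(p)$ with $J(\pi^{(n)})\to V(p)$.
\end{thm}

{\it Proof.} Let $\kappa_0:=\sup_{n\ge1}\inf_\pi\{n(J(\pi)-V)+R(\pi)\}$, which is finite. Every minimizing sequence for $J$ has $\liminf R\ge\kappa_0$. It therefore suffices to find $\pi^*$ with $J(\pi^*)=V$ and $R(\pi^*)\le\kappa_0$.

We construct strategies $\pi^0,\pi^1,\dots$ such that $\pi^{i+1}=\pi^i$ on $[t,\tau_i]$ and
\begin{equation}\label{induct}
\inf\big\{n(J(\pi)-V)+R(\pi):\ \pi=\pi^i\text{ on }[t,\tau_i]\big\}\le\kappa_0\quad\text{for all }n\ge1.
\end{equation}
For $i=0$ any strategy will do. Given $\pi^i$, put $r_n:=n(H_{1/n}-V)$ on $\sP$. Then $\inf_\sP r_n\le\kappa_0$, and $r_n\le r_{n+1}$ because $J\ge V$. Choose $\xi^n\in\sP$ with $r_n(\xi^n)\le\inf_\sP r_n+2^{-n}$. For $j<n$, \eqref{join} gives
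\[
r_j(\xi^j\vee\dots\vee\xi^n)\le r_j(\xi^{j+1}\vee\dots\vee\xi^n)+2^{-j}\le r_{j+1}(\xi^{j+1}\vee\dots\vee\xi^n)+2^{-j}.
\]
By downward induction on $j$,
\[
r_l(\xi^j\vee\dots\vee\xi^n)\le\kappa_0+2^{1-j},\qquad l\le j\le n.
\]
Let $n\to\infty$ and then $j\to\infty$, using Lemma \ref{lem-lattice}(ii) each time. The strategy $\pi^{i+1}:=\limsup_n\xi^n$ satisfies $r_l(\pi^{i+1})\le\kappa_0$ for all $l$. This is \eqref{induct} for $i+1$.

Let $\pi^*$ agree with $\pi^i$ on $[t,\tau_i]$ for every $i$. It is admissible. On $\{\tau_i=\infty\}$ every competitor in \eqref{induct} coincides with $\pi^*$, and these events increase to a set of full probability. All costs are nonnegative, so monotone convergence gives $nJ(\pi^*)+R(\pi^*)\le nV+\kappa_0$ for every $n$. Hence $J(\pi^*)=V$ and $R(\pi^*)\le\kappa_0$.\qed

\section{Description of Optimal Strategy}\label{s-descr}

The description in \cite[Proposition 7.2]{MWZ} uses $\sM V$, which may not exist. We use $\Psi$ instead. The largest block that can be bought without loss is
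\[
\phi(p):=\max\{a\in[0,\bar a(p)]:\Psi(p,a)=0\},
\]
and $\phi$ is upper semicontinuous. The {\it inaction region} $O$ consists of the states $p$ with $\bar a(p)>0$ for which there are $c_0>0$ and a relatively open ball $B$ around $p$ such that
\begin{equation}\label{O}
\Psi(p',a)\ge c_0a\quad\text{whenever }p'\in B\text{ and }p'\oplus a\in B.
\end{equation}
If $\pa_kV$ and $\pa_qV$ exist and are continuous, then $O=\{\bar a>0,\ \sM V>0\}$, and the next theorem gives the two conditions of \cite{MWZ}.

\begin{thm}\label{thm-structure}
Assume (A1)--(A3), and let $p\in\cD$.

(i) Every optimal strategy satisfies $\int_k^{\pi_\infty}{\bf 1}_O(P(a))\,da=0$ almost surely. In particular, $\int_t^T{\bf 1}_O(S_s)\,d\pi^c_s=0$.

(ii) Some optimal strategy $\bar\pi$ satisfies $\Delta\bar\pi_s=\phi(S_s)$ for all $s\in[t,T]$, almost surely.
\end{thm}

{\it Proof.} (i) The set $O$ contains no state at time $T$, so assume $t<T$. Countably many balls as in \eqref{O} cover $O$, and it suffices to treat one of them. Since $\Psi$ is additive and nonnegative, $\Psi(p',a)\ge c_0\int_0^a{\bf 1}_B(p'\oplus r)dr$ for all $p'$ and $a$. Let $\pi$ be optimal, and let $\pi^h$ be as in Lemma \ref{lem-grid}. By Theorem \ref{thm-DPP}, the expectation of the process $M$ of $\pi^h$ does not decrease between grid points. Hence
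\[
C(1+x)\sqrt h\ge J(\pi^h)-V(p)\ge\E\sum_j\Psi(S^h_{t_j},\Delta\pi^h_{t_j})\ge c_0\,\E\int_k^{\pi^h_\infty}{\bf 1}_B(P^h(a))\,da,
\]
where $S^h$ and $P^h$ belong to $\pi^h$. As $h\to0$, each share $a$ of $\pi$ is eventually retained, so $d_h\to0$. By \eqref{retained}, the state at which this share is bought tends to $P(a)$. Since $B$ is open, Fatou's lemma gives $\E\int{\bf 1}_B(P(a))da=0$.

(ii) In the notation of \S\ref{s-exist}, suppose that $\inf_\sP H_0=V(p)$. By Lemma \ref{lem-lattice},
\begin{equation}\label{summable}
\sum_n\big(H_0(\xi^n)-V(p)\big)<\infty\quad\Longrightarrow\quad H_0\big(\limsup\nolimits_n\xi^n\big)=V(p).
\end{equation}
So $H_0$ has minimizers. By the same lemma they are stable under maxima and increasing limits. Maximizing $\E\int_t^{T+1}\xi_sds$ among them therefore yields a largest minimizer. Choose it in each period in turn, and paste these choices into a strategy $\bar\pi$. As in the proof of Theorem \ref{thm-exist}, $\bar\pi$ is optimal.

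Suppose that the claim fails for $\bar\pi$. By the optional section theorem, there are an index $i$ and a stopping time $\tau\le T$ such that
\[
A:=\{\tau_i\le\tau<\tau_{i+1},\ \Delta\bar\pi_\tau\ne\phi(S_\tau)\}
\]
has positive probability. We may take $\tau=T$ off $A$. By \eqref{DPP}, $\E M_\tau=V(p)$ and $\Psi(S_\tau,\Delta\bar\pi_\tau)=0$. Thus $\Delta\bar\pi_\tau<\phi(S_\tau)$ on $A$.

Consider the strategy that follows $\bar\pi$ until $\tau$, buys $\phi(S_\tau)$ and stops. It has $\E M_{\tau+}=V(p)$. Theorem \ref{thm-DPP} gives strategies $\pi^{(n)}$ that agree with $\bar\pi$ on $[t,\tau]$ and satisfy
\[
\pi^{(n)}_{\tau+}\ge\bar\pi_\tau+\phi(S_\tau),\qquad J(\pi^{(n)})\le V(p)+2^{-n}.
\]
Off $A$ they coincide with $\bar\pi$, by \eqref{sweep} and because $\phi(S_T)=\bar a(S_T)$. Stop them at $\tau_{i+1}$ and apply \eqref{summable}. We obtain a minimizer for period $i$ that exceeds $\bar\pi$ just after $\tau$ on $A$. This contradicts the choice of $\bar\pi$.\qed

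We turn to the questions of \cite[Remark 7.5]{MWZ}. They concern the intersection of $O$ with a {\it trading line}, on which $t$, $x$ and $k+q$ are fixed. Note that if $\nu([0,\infty))=1$, then $Z_s=k+q+Y_s-Y_t$ for every admissible strategy.

\begin{prop}\label{prop-convex}
Suppose that $\nu([0,\infty))=1$ and $U(x,q)=f(x)+u(q)$. If $p\in O$ and $0<a<\bar a(p)$, then $p\oplus a\in O$. Thus $O$ meets each trading line in an interval, possibly empty.
\end{prop}

{\it Proof.} Let $F'=u$. Summing over the periods,
\begin{align}\label{additive}
\Gamma(\pi)={}&\int_{[t,T]}f(X_s)d\pi_s+F(q)-F(Z_T-\pi_\infty)+g(X_T,K-\pi_\infty)\nonumber\\
&+\sum_{i=1}^N\big[F(Q_{\tau_i-}+\Lambda_i)-F(Q_{\tau_i-})\big].
\end{align}
By (A2), $-F$ and $F(\cdot+\Lambda_i)-F$ are convex. So $J$ is convex on the convex set $\sA(p)$. Since $V(p)+\Psi(p,a)=\inf\{J(\pi):\pi_{t+}\ge k+a\}$, the function $\Psi(p,\cdot)$ is convex for every $p$.

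If $p\in O$, then $\Psi(p,a/2)>0$. By continuity there is $c_0>0$ with $\Psi(p',a/2)\ge c_0a/2$ for $p'$ near $p$. The slope of $\Psi(p',\cdot)$ beyond $a/2$ is then at least $c_0$. This gives \eqref{O} around $p\oplus a$.\qed

\begin{rem}{\rm
The closing block cannot be dispensed with in Theorem \ref{thm-exist}. Take $U=e^{-q}$, $g=y$, $\lambda>0$ and $\nu=\delta_1$. The function $F(\cdot+1)-F$ is strictly decreasing. By \eqref{sweep}, \eqref{additive} and \eqref{comp}, the only optimal strategy buys nothing before $T$. Hence the infimum $V^\circ(p)=V(p)$ is not attained in the class of \cite{MWZ} when $t<T$ and $\bar a(p)>0$.\qed}
\end{rem}

Without additivity the picture changes, even for smooth data. Let $T=K=\lambda=1$ and $\nu=\delta_2$. Fix $\sigma_0\ge0$ and set
\begin{equation}\label{example}
b=\mu(t)x,\quad\mu(t)=1-\frac{e^{-2}}{1+t},\quad\sigma=\sigma_0x,\quad U=x\big(e^{-q}+\Theta'(q)\big),\quad g=2xy,
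\end{equation}
where $\Theta=0$ on $[1,\infty)$ and
\[
\Theta(q)=-\e\,e^{-1/(1-q)}\Big(2+\sin\frac1{(1-q)^2}\Big),\qquad0\le q<1.
\]
The function $\Theta$ is smooth. We fix $\e>0$ so small that (A1)--(A3) hold and $\pa_{qq}U>0$.

\begin{prop}\label{prop-example}
For the data \eqref{example} and any $x>0$, the set $\{q\in(0,1):(0,x,1-q,q)\in O\}$ has infinitely many components. The optimal strategy from $(0,x,0,1)$ is unique, and almost surely it jumps infinitely often before the first arrival.
\end{prop}

{\it Proof.} Let $F(q)=\Theta(q)-e^{-q}$ and $f_s(q)=\Theta(q)+se^{-q}$. The function $\vf=xF(q)$ satisfies $\sM\vf=0$ and $\sL\vf(s,x,k,q)=-(1-\mu(s))xf_s(q)$. By \eqref{Ito},
\[
J(\pi)=xF(q)+\E\big[g(X_1,1-\pi_\infty)-X_1F(Z_1-\pi_\infty)\big]-\E\int_t^1(1-\mu(s))X_sf_s(Q_s)\,ds.
\]
By \eqref{sweep} we may assume $\pi_\infty=1\wedge Z_1$. The middle term then depends only on $(t,x,k+q)$, and we maximize the last integrand pointwise.

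After the first arrival, $Q_s\ge Z_s-1\ge1$. Since $f_s$ is strictly decreasing on $[1,\infty)$, the best holding is then $\pi_s=1$. Before the first arrival, $Q_s$ ranges over $[\underline q,q]$, where $\underline q=(k+q-1)^+$. Let $q^*(s)$ be the largest maximizer of $f_s$ on this interval. For $s<s'$ the function $f_{s'}-f_s$ is strictly decreasing, so no maximizer of $f_{s'}$ exceeds any maximizer of $f_s$. Hence $q^*$ is nonincreasing and left-continuous, and it is the only maximizer for all but countably many $s$.

The pointwise optimum is thus an admissible strategy, and it is the only optimal one. It keeps $Q_s=q^*(s)$ until the first arrival and then completes the purchase. It follows that
\begin{equation}\label{Psiex}
\Psi(p,a)=x\int_t^1(1-\mu(s))\,e^{\int_t^s(\mu(r)-1)dr}\Big[\max_{[\underline q,\,q]}f_s-\max_{[\underline q,\,q-a]}f_s\Big]ds.
\end{equation}

Now start from $(0,x,0,1)$. Since $\Theta<0=\Theta(1)$ on $[0,1)$, we have $q^*(0+)=1$. Since $f_s'(1)<0$, we have $q^*(s)<1$ for $s>0$. Direct differentiation shows that the open set $E=\{q\in(0,1):\Theta'(q)<0\}$ accumulates at $1$. On $E$ all the derivatives $f_s'$ are negative, so $q^*$ takes no value in $E$. Therefore $q^*$ is not continuous on any interval $(0,\delta)$. As $\tau_1>0$, the claim about jumps follows.

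If $q\in E$, then \eqref{Psiex} vanishes at $(0,x,1-q,q)$ for small $a$, so this state is not in $O$. On the other hand, let $q_0=q^*(s_0)\in(0,1)$, with $s_0>0$ small. For $s\le s_0/2$, the identity $f_s=f_{s_0}-(s_0-s)e^{-q}$ gives
\[
f_s'(q_0)\ge\frac{s_0}{2e},\qquad f_s(q_0)-f_s(r)\ge\frac{s_0}2(e^{-r}-e^{-q_0})\quad\text{for }r<q_0.
\]
So on some neighborhood of $q_0$, each of these $f_s$ equals its running maximum and has slope at least $s_0/(4e)$. By \eqref{Psiex}, $(0,x,1-q_0,q_0)\in O$. Points of both kinds accumulate at $q=1$, which proves the claim about components.\qed

\begin{rem}{\rm
Take $\sigma_0=0$ and replace the factor $x$ in $U$ and $g$ by $x\wedge3$. Then (H1)--(H3) of \cite{MWZ} hold as well, and nothing changes for initial prices $x<1$.\qed}
\end{rem}

\section{Execution by Finitely Many Market Orders}\label{s-orders}

A {\it schedule} consists of stopping times $t\le s_1\le s_2\le\dots\le T$ and $\cF_{s_j}$-measurable sizes $\alpha_j\ge0$. We require that the number $\#$ of nonzero sizes be finite, and that $k+\sum_j\alpha_j{\bf 1}_{\{s_j<s\}}$ be an admissible strategy. Orders placed at the same instant are executed one after another, since the book returns to equilibrium immediately. If $q_j$ is the volume just before order $j$, the real cost is
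\[
\Gamma^{\rm r}:=\sum_j\alpha_jU(X_{s_j},q_j-\alpha_j)+g\Big(X_T,K-k-\sum_j\alpha_j\Big).
\]
Let $V_n(p)$ be the infimum of $\E\,\Gamma^{\rm r}$ over the schedules with $\E\,\#\le n$. For the sharp constant we use one more assumption.

\begin{description}
\item[(A4)] Either $\nu([0,\infty))=1$, or $\nu$ has no atoms and each $g(x,\cdot)$ is differentiable on $(0,K)$.
\end{description}

We cut an optimal strategy into lots of size of order $\delta$. Each lot is ordered when the optimal strategy reaches a randomly chosen point of it, so that the errors due to timing cancel on average. The delicate case is an arrival that empties the book in the middle of a lot, since it changes the supply by an amount of order $\delta$.

\begin{prop}\label{prop-lots}
Let $p\in\cD$ and $\eta>0$. There are schedules, indexed by $\delta>0$, such that
\[
\limsup_{\delta\to0}\delta\,\E\,\#\le\kappa+\eta K,\qquad\limsup_{\delta\to0}\frac{\E\,\Gamma^{\rm r}-V(p)}\delta<\infty.
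\]
Under (A4) they can be chosen so that the second upper limit is at most $\kappa/2$.
\end{prop}

{\it Proof.} We may assume $k<K$. By Theorem \ref{thm-exist} there is an optimal $\pi$ with $R(\pi)=\kappa$. The symbols $\theta,\vr,c,Z,Q$ refer to this strategy, and we write $m(a)=m(X_{\theta(a)},\vr(a))$. On each path, $m(a)$ is bounded and has at most countably many discontinuities.

{\it Step 1: the lots.} Put $k_0=k$. As long as $k_j<\pi_\infty$, let $\zeta_j$ be the first arrival strictly after $\theta(k_j)$ at which $Q=0$, or $\infty$ if there is none. Set
\[
\ell_j:=\frac\delta{m(k_j)+\eta}\wedge\vr(k_j),\qquad k_{j+1}:=(k_j+\ell_j)\wedge\pi_{\zeta_j}.
\]
Then $\ell_j\le\ell:=\delta/\eta$. Call the lot $[k_j,k_{j+1})$ {\it cut} if $k_{j+1}<k_j+\ell_j$. A cut lot ends at some $\pi_{\tau_i}$ or at $\pi_\infty$, so there are at most $N+1$ of them. An uncut lot with $\ell_j=\vr(k_j)$ ends at one of the at most $N+1$ values of $Z$. Every other lot has length $\delta/(m(k_j)+\eta)$. Hence the number $n_\delta$ of lots is finite, and
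\[
\delta n_\delta\le\sum_j(k_{j+1}-k_j)(m(k_j)+\eta)+2(N+1)\delta.
\]
The sum is a Riemann sum. By dominated convergence, $\limsup_{\delta\to0}\delta\,\E[n_\delta+1]\le\kappa+\eta K$.

{\it Step 2: the schedule.} For $\vt\in[0,1)$ put $a_j=k_j+\vt\ell_j$. If $a_j<k_{j+1}$, which means $\theta(a_j)<\zeta_j$, order $\ell_j$ shares at time $\theta(a_j)$. If $\tau^K:=\inf\{s:\pi_{s+}=K\}$ is finite, place a last order at $\tau^K$ for all shares still missing. Each order is reduced, if necessary, to the volume of the book and to the number of missing shares. This is a schedule with $\#\le n_\delta+1$, for every $\vt$.

Write $\sum'$ for the sum over the lots with $a_j<k_{j+1}$. The lots do not depend on $\vt$, so
\begin{equation}\label{average}
\int_0^1{\sum}'\ell_jf(a_j)\,d\vt=\int_k^{\pi_\infty}f(a)\,da
\end{equation}
for every bounded Borel $f$. In particular, the excess $\Xi:=\sum'\ell_j-(\pi_\infty-k)$ satisfies $\int_0^1\Xi\,d\vt=0$. Only cut lots contribute to it, so $|\Xi|\le(N+1)\ell$.

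{\it Step 3: a rough bound.} Disregard the limit $K$ and the last order for the moment. Over any initial part of a period, the amount ordered differs from the amount bought by $\pi$ by at most $2\ell$, because only the first and last lots involved can contribute. So the distance between the volumes of the two books grows by at most $2\ell$ in each period. It does not grow at arrivals. Consequently order $j$ leaves a volume within $2(N+1)\ell$ of $\vr(a_j)$, and at most $2(N+1)\ell$ shares go unfilled in each period.

The limit $K$ only reduces or cancels orders once the target is reached. Before its last order, the schedule thus holds at least $\pi_\infty-3(N+1)^2\ell$ shares. By (A2) and (A3),
\[
\Gamma^{\rm r}\le{\sum}'\ell_jc(a_j)+g(X_T,K-\pi_\infty)+C(1+X^*)(N+1)^2\ell.
\]
With \eqref{average} this gives
\begin{equation}\label{rough}
\frac1\delta\Big(\int_0^1\Gamma^{\rm r}d\vt-\Gamma(\pi)\Big)\le\frac C\eta(1+X^*)(N+1)^2.
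\end{equation}
The right side is integrable. For each $\delta$, choose a deterministic $\vt$ whose expected cost is at most the average. This proves the first assertion.

Assume (A4) from now on. By \eqref{rough} and Fatou's lemma, it suffices to prove that, almost surely,
\begin{equation}\label{fine}
\int_0^1\Gamma^{\rm r}d\vt\le\Gamma(\pi)+\frac\delta2\int_k^{\pi_\infty}m(a)\,da+o(\delta).
\end{equation}
By \eqref{comp}, the following statements hold outside a null set.
\begin{enumerate}
\item[(a)] No arrival $\tau_i$ has $\pi_{\tau_i}=K$ and $\pi_s<K$ for all $s<\tau_i$.
\item[(b)] If $\nu$ has no atoms, then $Q_{\tau_i-}+\Lambda_i\ne0$ and $Z_{\tau_i-}+\Lambda_i\ne K$ for $1\le i\le N$.
\end{enumerate}
Fix such a path. All the estimates below are uniform in $\vt$.

{\it Step 4: the price of the lots.} We again disregard the limit $K$. We claim that, for small $\delta$ and while lot $j$ is in progress, the book of the schedule holds $Z-k_j$ shares before order $j$ and $Z-k_j-\ell_j\ge0$ shares after it.

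If $\nu([0,\infty))=1$, this is clear, since the supply is nondecreasing and common to all strategies. If $\nu$ has no atoms, use (b) to take $\ell<\min_i|Q_{\tau_i-}+\Lambda_i|$, and argue by induction over the lots and arrivals. When the lot opens the two books agree, and $\ell_j\le\vr(k_j)$. While it is in progress their volumes differ by at most $\ell$. So an arrival has one of two effects. Either it empties both books, and then the lot ends, or it changes both volumes by $\Lambda_i$ and leaves $Z-k_j\ge Q>\ell$. The books agree again whenever a lot ends at such an emptying arrival or by completion. This proves the claim.

For $a\in[k_j,k_{j+1})$ put $y(a)=k_j+\ell_j-a$ and $\hat c(a)=U(X_{\theta(a)},\vr(a)-y(a))$. By the claim, order $j$ is filled completely at the unit price $\hat c(a_j)$. By convexity of $U$,
\[
\frac{\hat c(a)-c(a)}\delta\le\frac{y(a)}{\ell_j}\cdot\frac{m(X_{\theta(a)},\vr(a)-y(a))^2}{m(k_j)+\eta}.
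\]
The first factor lies in $[0,1]$ and has mean $1/2$ on each uncut lot, so it converges weakly to $1/2$. The second converges boundedly, for almost every $a$, to $m(a)^2/(m(a)+\eta)\le m(a)$. Hence
\begin{equation}\label{chat}
\int_k^{\pi_\infty}\hat c(a)\,da\le\int_k^{\pi_\infty}c(a)\,da+\frac\delta2\int_k^{\pi_\infty}m(a)\,da+o(\delta).
\end{equation}

{\it Step 5: the excess.} We show that there is a number $c_*$, independent of $\vt$ and $\delta$, with
\begin{equation}\label{excess}
\Gamma^{\rm r}\le{\sum}'\ell_j\hat c(a_j)+g(X_T,K-\pi_\infty)-c_*\Xi+o(\delta).
\end{equation}
Since $\Xi$ has mean zero in $\vt$, \eqref{fine} then follows from \eqref{average} and \eqref{chat}.

Suppose first that $\pi_\infty<K$. We may assume $\pi_\infty>k$, as otherwise there are no lots. For small $\delta$ the limit $K$ is not reached, and the penalty is $g(X_T,K-\pi_\infty-\Xi)$. If $g$ is differentiable, \eqref{excess} holds with $c_*=\pa_yg(X_T,K-\pi_\infty)$. If $\nu([0,\infty))=1$, then no lot is cut, because $Z$ is nondecreasing and $\pi_\infty=Z_T$ by \eqref{sweep}. So $\Xi=0$.

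Suppose next that $\pi_\infty=K$, and let $c_*=U(X_{\tau^K},Z_{\tau^K}-K)$. As $a\uparrow K$ we have $\theta(a)\uparrow\tau^K$, and $c(a)\to c_*$ by (a). If $\Xi\ge0$, the limit $K$ removes the last $\Xi$ shares ordered. They belong to orders with $a_j\ge K-O(\delta)$, whose unit prices are $c_*+o(1)$. Reducing an order does not raise its unit price, so \eqref{excess} holds.

If $\Xi<0$, the last order asks for $|\Xi|$ shares from a book of volume $Z_{\tau^K}-K+O(\delta)$. Provided that it is filled, its unit price is $c_*+o(1)$, and \eqref{excess} holds again. It is filled if $\nu([0,\infty))=1$, since the common supply is at least $K$. It is also filled for small $\delta$ if $Z_{\tau^K}>K$. The remaining case is that $\nu$ has no atoms and $Z_{\tau^K}=K$. By \eqref{Z}, (a) and (b), there is then no arrival up to $\tau^K$. So no lot is cut and $\Xi=0$, which means that this case does not occur.\qed

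We can now give the main result of this section.

\begin{thm}\label{thm-orders}
Assume (A1)--(A3). Let $p\in\cD$, and let $\kappa$ be given by \eqref{R} and \eqref{kappa}. Then
\[
\frac{\kappa^2}2\le\liminf_{n\to\infty}n\big(V_n(p)-V(p)\big)\le\limsup_{n\to\infty}n\big(V_n(p)-V(p)\big)<\infty,
\]
and $\kappa>0$ if $\bar a(p)>0$. If (A4) also holds, then
\[
\lim_{n\to\infty}n\big(V_n(p)-V(p)\big)=\frac{\kappa^2}2.
\]
\end{thm}

{\it Proof.} Take $\delta=(\kappa+2\eta K)/n$ in Proposition \ref{prop-lots}. Then $\E\,\#\le n$ for large $n$, so the upper limit is finite. Under (A4) it is at most $\kappa(\kappa+2\eta K)/2$, and $\eta$ is arbitrary.

For the lower bound, consider an order of size $\alpha$ at price $x$ and volume $q$, and write $\tilde m(r)=m(x,q-\alpha+r)$. Both $\alpha-r$ and $\tilde m(r)^2$ are nonincreasing in $r$. Chebyshev's integral inequality and the Cauchy--Schwarz inequality give
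\[
\alpha U(x,q-\alpha)-D(x,q,\alpha)=\int_0^\alpha(\alpha-r)\tilde m(r)^2dr\ge\frac\alpha2\int_0^\alpha\tilde m(r)^2dr\ge\frac12\Big(\int_0^\alpha\tilde m(r)dr\Big)^2.
\]
Sum over the orders, take expectations, and use the Cauchy--Schwarz inequality once more. A schedule with $\E\,\#\le n$ and associated strategy $\pi$ then satisfies
\[
\E\,\Gamma^{\rm r}\ge J(\pi)+\frac{R(\pi)^2}{2n}.
\]
Choose such schedules with $\E\,\Gamma^{\rm r}\le V_n(p)+n^{-2}$, and call their strategies $\pi^{(n)}$. The upper bound shows that $J(\pi^{(n)})\to V(p)$. Hence $\liminf_nR(\pi^{(n)})\ge\kappa$ by Theorem \ref{thm-exist}. Since $J(\pi^{(n)})\ge V(p)$, the lower bound follows.

Finally, by \eqref{sweep} every optimal strategy buys $\bar a(p)$ shares on the event $\{N=0\}$, which has positive probability. As $m>0$, we get $\kappa>0$ if $\bar a(p)>0$.\qed

\begin{rem}{\rm
We do not know whether the limit in Theorem \ref{thm-orders} exists, or equals $\kappa^2/2$, when (A4) fails. An arrival may then empty the book exactly, or the shortfall may lie at a kink of $g$. In either case the cost of a rounding error need not be linear to first order.\qed}
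\end{rem}

\end{document}
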